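# Factorial bounds for relational bases in residually finite varieties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational basis of a finite algebra is a finite constraint language from which all its invariant relations can be defined by primitive positive (pp) formulas. Bulín and Kompatscher proved that formulas of polynomial length suffice if the algebra has few subpowers and generates a residually finite variety. Their bound on the arity of the basis is doubly exponential in the size $N$ of the algebra. In this paper, we determine how far this can be improved. Under their assumptions, with a $k$-edge term, arity $\max(k-1,2\cdot N!)$ is enough. Conversely, for $N\ge 13$ we construct Mal'tsev algebras in residually finite varieties that require arity $(N-2)!$. For a second family of such algebras, every basis has a sort or a relation with at least $2^{N!/N^{10}}$ elements, even after a change of domain or a passage to several sorts. This family also shows that the doubly exponential bound on subdirectly irreducible algebras in finitely generated, residually finite, congruence modular varieties is essentially sharp.

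## 1. Introduction

A fixed-template constraint satisfaction problem is specified by a *constraint language*, that is, a finite set of relations on a finite domain. Its expressive power consists of the relations that can be built from the language by conjunction and existential quantification. These are the relations invariant under its polymorphism algebra [10]. Two quantities govern the cost of such a definition: the length of the formula, and the size of the relations in its atoms.

Bulín and Kompatscher [7] studied the first quantity for algebras with *few subpowers*, or equivalently, with a $k$-edge term for some $k$ [4]. If such an algebra $\mathbf A$ generates a residually finite variety, they define all its $n$-ary invariant relations by formulas of length $O(n^{\max(2,k-1)})$. The exponent cannot be lowered in general, as one sees by counting systems of linear equations and sets of positive $(k-1)$-clauses.

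Much less is known about the second quantity. The construction in [7] uses ternary relations on the subdirectly irreducible members of the variety. If these are all factors of $\mathbf A^\ell$, the ternary relations become relations of arity $3\ell$ on $A$. In the remark after [7, Theorem 4.6], the authors report that they know no general bound better than
$$\ell\le N^{N^{N+1}+1},\qquad N=|A|.$$
This estimate comes from the work of Freese and McKenzie on the size of subdirectly irreducible algebras ([9, Theorem 10.15], see also [5, Theorem A.5.27]). For the arity alone, Kearnes and Szendrei [12] have a bound of the form $\max(k,N^{O(N)})$. This leaves open whether the large numbers are artefacts of the proofs, and whether a better choice of sorts would remove them.

Our main result, Theorem 4.5, shows that they cannot be removed. For each $N\ge13$ we construct an $N$-element idempotent Mal'tsev algebra that generates a residually finite variety, and for which every multi-sorted basis involves a table of doubly exponential size. We complement this with upper bounds. For $N\ge 13$, the worst case among $N$-element Mal'tsev algebras generating residually finite varieties is bounded as follows.

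| Parameter | Lower bound | Upper bound |
|---|---|---|
| arity of a basis | $(N-2)!$ | $2\cdot N!$ |
| the power $\ell$ | $(N-6)!/(2\log N)$ | $2N^2\cdot N!$ |
| log-size of the largest subdirectly irreducible algebra | $(N-6)!/2$ | $2N^2\cdot N!\log N$ |
| log-size of the largest table, in the best encoding | $(N-6)!/(2N^3)$ | $2\cdot N!\log N$ |

Thus all four parameters equal $N!$ up to factors polynomial in $N$. We know of no earlier lower bounds of this order. The results concern the dependence on the algebra, and they do not decide the conjecture of [7] about the exponent of $n$ outside residually finite varieties.

Willard [15] proved exponential lower bounds for pp-definitions from a language given as input. Large lower bounds on the arity of near-unanimity polymorphisms are due to Zhuk and to Barto and Draganov [2]. In our setting the language may be chosen freely, and the edge term is ternary.

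The lower bound borrows an idea from duality theory. We construct an operation that behaves like a term on all small algebras, in the spirit of ghost element arguments [8]. The pigeonhole step is modelled on the non-dualizability proofs in [3, 14]. The upper bounds refine the linear methods of [9, 12, 13]. In particular, the number of automorphisms of a quotient by a centralizer, which our examples make large, already enters the estimates of [13].

**Organization of the paper.** Section 2 defines the four parameters. Section 3 collects the algebraic background and constructs the examples. We prove the lower bounds in Section 4 and the upper bounds in Section 5. Section 6 gives a consequence for subpower membership, and Section 7 contains further remarks and a question.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The $i$th entry of an element $r$ of a product is $r(i)$. For a tuple $\bar o$, we denote by $\bar o[j\leftarrow a]$ the result of replacing its $j$th entry by $a$.

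### 2.1. Relational bases

Let $\mathcal F$ be a finite family of finite algebras in a common signature, called *sorts*. The set $\operatorname{Inv}(\mathcal F)$ consists of all subuniverses of finite products of sorts. A *relational basis* of $\mathcal F$ is a finite subset of $\operatorname{Inv}(\mathcal F)$ from which every member is definable by a multi-sorted pp-formula. For $\mathcal F=\{\mathbf A\}$ we speak of a basis of $\mathbf A$.

We use two standard facts (see [5, 10]). Both follow by considering subalgebras generated by projections.

* If operations $g^{\mathbf C}$ of a common arity, one for each $\mathbf C\in\mathcal F$, together preserve a basis of $\mathcal F$, then a single term induces all of them.
* An operation on $A$ preserves all invariant relations of arity at most $r$ if and only if it agrees with a term operation on each set of at most $r$ points. The algebra $\mathbf A$ has a basis of arity at most $r$ if and only if all such operations are term operations.

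### 2.2. Four parameters

As in [7], a variety is *residually finite* if its subdirectly irreducible members are finite and fall into finitely many isomorphism classes.

**Definition 2.1.** Let $\mathbf A$ be a nontrivial finite algebra such that $\operatorname{HSP}(\mathbf A)$ is residually finite.

* $\deg(\mathbf A)$ is the least $r\geq 1$ such that $\mathbf A$ has a basis of arity at most $r$.
* $\ell(\mathbf A)$ is the least $\ell$ such that all subdirectly irreducible members of $\operatorname{HSP}(\mathbf A)$ lie in $\operatorname{HS}(\mathbf A^\ell)$.
* $\operatorname{res}(\mathbf A)$ is the largest size of such a member.
* $\operatorname{tab}(\mathbf A)$ is the least $M$ such that some finite family $\mathcal F$ with $\operatorname{HSP}(\mathcal F)=\operatorname{HSP}(\mathbf A)$ has a basis in which every sort and every relation has at most $M$ elements.

The last parameter allows the multi-sorted languages of [7]. It also allows every language pp-bi-interpretable with a basis of $\mathbf A$, since such languages have isomorphic polymorphism clones [7, Section 3.1]. Clearly,
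$$\operatorname{res}(\mathbf A)\le |A|^{\ell(\mathbf A)},\qquad \operatorname{tab}(\mathbf A)\le |A|^{\deg(\mathbf A)}.\tag{2.1}$$

## 3. Universal-algebraic tools and constructions

A Mal'tsev term yields a $2$-edge term, and an algebra with an edge term generates a congruence modular variety [4]. We can therefore use the commutator theory of [9].

### 3.1. The commutator

In a congruence modular variety, the commutator $[\alpha,\beta]$ is symmetric, lies below $\alpha\wedge\beta$, and distributes over joins. For $\eta\le\alpha$ we have $[\alpha/\eta,\alpha/\eta]=([\alpha,\alpha]\vee\eta)/\eta$. A commutator computed in a subalgebra is contained in the corresponding commutator of the whole algebra [9, Chapter 4].

The variety has a *difference term* $d$. If $\alpha$ is *abelian*, meaning that $[\alpha,\alpha]=0$, then each $\alpha$-class with a chosen zero is an abelian group in which $d(x,y,z)=x-y+z$. All term operations commute with $d$ on $\alpha$-related triples [9, Chapter 5].

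Any operation $f$ that preserves $\alpha$ and commutes with $d$ in this sense is affine on products of classes. Hence, for componentwise $\alpha$-related tuples $\bar a$ and $\bar o$,
$$f(\bar a)-f(\bar o)=\sum_j\bigl(f(\bar o[j\leftarrow a_j])-f(\bar o)\bigr).\tag{3.1}$$

**Theorem 3.1** ([9, Theorems 10.14 and 10.15]). *Let $\mathbf A$ be a finite algebra generating a congruence modular variety $\mathcal V$. Then $\mathcal V$ is residually finite if and only if the congruences of every subalgebra of $\mathbf A$ satisfy*
$$\alpha\wedge[\beta,\beta]=[\alpha\wedge\beta,\beta].\tag{C1}$$
*In that case, (C1) holds throughout $\mathcal V$, and in each subdirectly irreducible member the centralizer of the monolith is abelian.*

This gives a convenient sufficient condition.

**Lemma 3.2.** *Let $\mathbf A$ be a finite Mal'tsev algebra with an abelian congruence $\nu$. Suppose that*
$$\operatorname{sw}(u,v,x,y)=\begin{cases}x&\text{if }(u,v)\in\nu,\\ y&\text{otherwise}\end{cases}$$
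*is a term operation. Then $\operatorname{HSP}(\mathbf A)$ is residually finite.*

*Proof.* Let $\beta$ be a congruence of a subalgebra. If $\beta\subseteq\nu$, both sides of (C1) are $0$.

Otherwise, choose $(u,v)\in\beta\setminus\nu$. Let $\alpha$ be any congruence of the subalgebra and let $(x,y)\in\alpha$. Since $\operatorname{sw}(u,v,x,y)=\operatorname{sw}(u,v,y,y)$, the term condition shows that $\operatorname{sw}(u,u,x,y)=x$ and $\operatorname{sw}(u,u,y,y)=y$ are related by $[\alpha,\beta]$. Thus $[\alpha,\beta]=\alpha$ for all $\alpha$, and both sides of (C1) equal $\alpha\wedge\beta$. ∎

### 3.2. Critical relations

An invariant relation $R\le\mathbf A^n$ is *critical* if it is meet-irreducible among the subuniverses of $\mathbf A^n$ and depends on all its coordinates. Every invariant relation is a conjunction of critical ones.

Let $\mathbf B\le\mathbf A^n$ have coordinate projections $\mathbf B_1,\dots,\mathbf B_n$. We say that $\mathbf B$ *lies over* $\mathbf Q$ if surjective homomorphisms $\pi_i\colon\mathbf B_i\to\mathbf Q$ are given such that, for each $b\in B$, the element $\pi(b):=\pi_i(b(i))$ is independent of $i$. We then write $\nu_i=\ker\pi_i$.

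The following is the structure theorem of Kearnes and Szendrei, combined with the last sentence of Theorem 3.1.

**Theorem 3.3** ([12], see [13, Corollary 2.7]). *Let $\mathbf A$ be a finite algebra with a $k$-edge term that generates a residually finite variety. Every critical relation $\mathbf B\le\mathbf A^n$ with $n\ge\max(3,k)$ lies over some $\mathbf Q$ in such a way that there are congruences $\delta_i\le\nu_i$ of $\mathbf B_i$ for which each $\nu_i/\delta_i$ is abelian and $B$ is a union of classes of $\delta_1\times\dots\times\delta_n$.*

### 3.3. The algebras $\mathbf A_s$

Fix $s\ge7$, let $G$ be the symmetric group on $[s]$, and put
$$H_1=\langle(1\,2)\rangle,\qquad H_2=\langle(1\,2\,\cdots\,s)\rangle.$$
By a *coset* of $H_i$ we always mean a set $H_i\sigma$.

We equip $\mathbb Z_2^G$ with pointwise multiplication, the standard bilinear form, and the standard basis $(e_\sigma)_{\sigma\in G}$. Let $V_0$ be the subspace of vectors with sum zero. For $i=1,2$, let $V_i$ be the subspace of vectors that are constant on each coset of $H_i$. Then $V_i^\perp$ consists of the vectors with sum zero on each coset, and
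$$zb\in V_0\qquad\text{for all } b\in V_i,\ z\in V_i^\perp.$$
All these subspaces are closed under the maps $b\mapsto b^\tau$, where $b^\tau(\sigma)=b(\sigma\tau)$.

The domain of $\mathbf A_s$ is the disjoint union
$$A=[s]\cup L_0\cup L_1\cup L_2,\qquad L_i=\{i\}\times\mathbb Z_2.$$
It has $s+6$ elements. Arithmetic in $L_i$ refers to the second component. Let $\nu$ be the equivalence relation whose nontrivial classes are $L_0,L_1,L_2$.

Throughout, $\bar p$ stands for a tuple $(p_0,p_1,p_2,y_1,\dots,y_s)$. We call $\bar p\in A^{s+3}$ a *frame of type* $\sigma\in G$ if $p_i\in L_i$ for all $i$ and $y_j=\sigma(j)$ for all $j$. The basic operations of $\mathbf A_s$ are the following.

1. The operation $\operatorname{sw}$ from Lemma 3.2.
2. The Mal'tsev operation $\operatorname{mal}(x,y,z)$. It equals $x-y+z$ if all three arguments are $\nu$-related, $z$ if $(x,y)\in\nu$ and $(y,z)\notin\nu$, and $x$ otherwise.
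3. For $i\in\{0,1,2\}$ and $b\in V_i$,
$$f_{i,b}(x,\bar p)=\begin{cases}x+b(\sigma)&\text{if $x\in L_i$ and $\bar p$ is a frame of type $\sigma$},\\ x&\text{otherwise.}\end{cases}$$
4. For $i\in\{1,2\}$ and $z\in V_i^\perp$,
$$h_{i,z}(x,u,\bar p)=\begin{cases}x+z(\sigma)(u-p_i)&\text{if $x\in L_0$, $u\in L_i$ and $\bar p$ is a frame of type $\sigma$},\\ x&\text{otherwise.}\end{cases}$$

All these operations are idempotent. Each maps every product of $\nu$-classes into a single class by an affine map over $\mathbb Z_2$. The same is then true of all term operations, so $\nu$ is an abelian congruence. By Lemma 3.2, the variety $\mathcal V_s=\operatorname{HSP}(\mathbf A_s)$ is residually finite.

Write $\bar p\tau=(p_0,p_1,p_2,y_{\tau(1)},\dots,y_{\tau(s)})$. If $\bar p$ is a frame of type $\sigma$, then $\bar p\tau$ is a frame of type $\sigma\tau$. Directly from the definitions, $\mathbf A_s$ and hence $\mathcal V_s$ satisfy
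$$f_{i,0}(x,\bar p)\approx x,\qquad f_{i,b}(f_{i,b'}(x,\bar p),\bar p)\approx f_{i,b+b'}(x,\bar p),\tag{3.2}$$
$$h_{i,z}(x,f_{i,b}(p_i,\bar p),\bar p)\approx f_{0,zb}(x,\bar p)\qquad(i=1,2),\tag{3.3}$$
$$f_{0,b}(x,\bar p\tau)\approx f_{0,b^\tau}(x,\bar p).\tag{3.4}$$

We next define a relation of arity $s!$, with coordinates indexed by $G$. For $a\in[s]$, let $\hat a\in A^G$ be the tuple $\sigma\mapsto\sigma(a)$. For $b\in\mathbb Z_2^G$, let $b^{(i)}$ be the tuple $\sigma\mapsto(i,b(\sigma))$. Put
$$R_i=\{b^{(i)}\mid b\in V_i\},\qquad R=\{\hat1,\dots,\hat s\}\cup R_0\cup R_1\cup R_2 .$$
The tuple
$$\bar p^*=(0^{(0)},0^{(1)},0^{(2)},\hat1,\dots,\hat s)\in R^{s+3}$$
is a frame of type $\sigma$ in coordinate $\sigma$.

**Lemma 3.4.** *The relation $R$ is invariant under $\mathbf A_s$. No tuple of $R$ takes a value in exactly one coordinate.*

*Proof.* Two tuples of $R$ are $\nu$-related either in all coordinates or in none. The first case occurs precisely when they are equal or belong to the same $R_i$. Since the $V_i$ are subspaces, $R$ is closed under $\operatorname{sw}$ and $\operatorname{mal}$.

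If $\bar p\in R^{s+3}$ is a frame in some coordinate, then $p_i\in R_i$ for all $i$, and there is $\tau\in G$ with $y_j=\widehat{\tau(j)}$ for all $j$. Thus $\bar p$ is a frame of type $\sigma\tau$ in every coordinate $\sigma$. On tuples from $R$, the operation $f_{i,b}$ therefore either returns its first argument or adds $b^\tau\in V_i$ to an element of $R_i$. Similarly, $h_{i,z}$ either returns its first argument or adds $z^\tau(u-p_i)\in V_0$ to an element of $R_0$. Hence $R$ is invariant.

Finally, $\hat a$ takes each of its values $(s-1)!$ times. A tuple in $R_0$ takes each value an even number of times, because $s!$ is even. Tuples in $R_1$ and $R_2$ are constant on cosets with at least two elements. ∎

## 4. Main result

We begin with the arity, for which the blocks $L_1$ and $L_2$ are not needed. Let $\mathbf A_s^-$ be the algebra on $[s]\cup L_0$ with operations $\operatorname{sw}$, $\operatorname{mal}$ and $f_{0,b}$, where $p_1,p_2$ are omitted from frames. It is an idempotent Mal'tsev algebra, and it generates a residually finite variety by Lemma 3.2.

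**Lemma 4.1.** *Both $\deg(\mathbf A_s)$ and $\deg(\mathbf A_s^-)$ are at least $s!$.*

*Proof.* Let $g_0(x,\bar p)=x+1$ if $x\in L_0$ and $\bar p$ is a frame of type $\mathrm{id}$, and let $g_0(x,\bar p)=x$ otherwise. On a set of fewer than $s!$ points, some type $\sigma$ does not occur, and there $g_0$ agrees with $f_{0,e_{\mathrm{id}}+e_\sigma}$. But $g_0(0^{(0)},\bar p^*)=e_{\mathrm{id}}^{(0)}\notin R$, so $g_0$ is not a term operation. The same argument applies to $\mathbf A_s^-$, with the invariant relation $\{\hat1,\dots,\hat s\}\cup R_0$. ∎

To handle arbitrary sorts, we extend $g_0$ to every sufficiently small member of $\mathcal V_s$.

Let $\mathbf C\in\mathcal V_s$ and $\bar p\in C^{s+3}$. By (3.2), the maps $f_{i,b}(\cdot,\bar p)$ form an action of the group $V_i$ on $C$. We can therefore define an equivalence relation on $G$ by
$$\sigma\sim_{\bar p}\tau\quad\Longleftrightarrow\quad f_{0,e_\sigma+e_\tau}(\cdot,\bar p)\text{ is the identity map of }C.$$
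A coset is *split* if it meets more than one class of $\sim_{\bar p}$.

**Lemma 4.2.** *If $\mathbf C$ is finite, then for each $i\in\{1,2\}$ at most $\log|C|$ cosets of $H_i$ are split.*

*Proof.* Let $K\le V_i$ be the stabilizer of $p_i$. Its index is the size of an orbit, so its codimension is at most $\log|C|$. Hence there are at most $\log|C|$ cosets on which all vectors of $K$ vanish.

Let $\sigma,\tau$ lie in any other coset, and choose $b\in K$ with value $1$ on that coset. The vector $z=e_\sigma+e_\tau$ lies in $V_i^\perp$ and satisfies $zb=z$. Applying (3.3) first to $b$ and then to $0$, we obtain
$$f_{0,z}(x,\bar p)=h_{i,z}(x,p_i,\bar p)=f_{0,0}(x,\bar p)=x$$
for all $x\in C$. Thus $\sigma\sim_{\bar p}\tau$. ∎

Call $\mathbf C\in\mathcal V_s$ *small* if $\log|C|<s!/(2s^3)$. The next proof is the usual passage from the diameter of a Cayley graph to its expansion (cf. [1]).

**Lemma 4.3.** *If $\mathbf C$ is small and $\bar p\in C^{s+3}$, then some class of $\sim_{\bar p}$ contains more than half of $G$.*

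*Proof.* Every $\rho\in G$ is a product of at most $\binom s2$ adjacent transpositions. Each of these is a conjugate of $(1\,2)$ by an element of $H_2$. Merging neighbouring factors from $H_2$, we can write $\rho=\rho_t\cdots\rho_1$ with $t\le s^2$ and all $\rho_j\in H_1\cup H_2$.

Choose $\sigma\in G$ uniformly at random and consider the sequence
$$\sigma,\ \rho_1\sigma,\ \rho_2\rho_1\sigma,\ \dots,\ \rho\sigma.$$
Each member is uniformly distributed, and each step stays in a coset of a specified $H_i$. Cosets have at most $s$ elements. By Lemma 4.2, a given step changes the $\sim_{\bar p}$-class with probability at most $s\log|C|/s!$. Hence
$$\Pr[\sigma\not\sim_{\bar p}\rho\sigma]\le s^3\log|C|/s!<\tfrac12 .$$
Averaging over $\rho$, we see that two independent random elements of $G$ are equivalent with probability greater than $1/2$. This is impossible if every class has at most $|G|/2$ elements. ∎

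We call this class the *large class* of $\bar p$. For small $\mathbf C$, define
$$g^{\mathbf C}(x,\bar p)=f_{0,e_{\mathrm{id}}+e_\sigma}(x,\bar p),\qquad\text{where $\sigma$ lies in the large class of $\bar p$.}$$
By (3.2), the value does not depend on the choice of $\sigma$.

**Lemma 4.4.** *The operations $g^{\mathbf C}$ commute with all homomorphisms between small algebras. They satisfy the identities*
$$g(g(x,\bar p),\bar p\tau)\approx f_{0,e_{\mathrm{id}}+e_{\tau^{-1}}}(x,\bar p)\qquad(\tau\in G).\tag{4.1}$$
*No term operation $g$ of $\mathbf A_s$ satisfies (4.1).*

*Proof.* Let $\varphi$ be a homomorphism between small algebras. The large classes of $\bar p$ and $\varphi(\bar p)$ intersect. Thus the same basic operation computes $g$ at $(x,\bar p)$ and at its image, which proves the first claim.

For (4.1), choose $\rho$ in the large class of $\bar p\tau$ such that $\rho\tau^{-1}$ lies in the large class of $\bar p$. This is possible because each condition holds for more than half of $G$. Since $e_\rho^\tau=e_{\rho\tau^{-1}}$, the definition of $g$ and (3.4) give
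$$g(\cdot,\bar p\tau)=f_{0,e_{\tau^{-1}}+e_{\rho\tau^{-1}}}(\cdot,\bar p),\qquad g(\cdot,\bar p)=f_{0,e_{\mathrm{id}}+e_{\rho\tau^{-1}}}(\cdot,\bar p).$$
Composing these maps and using (3.2) yields (4.1).

Finally, suppose that a term operation $g$ of $\mathbf A_s$ satisfies (4.1). Let $T_\sigma\colon A\to A$ be the map $g(\cdot,\bar p^*(\sigma))$, and let $F$ be the transposition of the two elements of $L_0$. Note that $\bar p^*(\sigma)\tau=\bar p^*(\sigma\tau)$. So (4.1) says that $T_\rho T_\sigma=F$ if exactly one of $\rho,\sigma$ equals $\mathrm{id}$, and that $T_\rho T_\sigma$ is the identity map otherwise.

It follows that all $T_\sigma$ with $\sigma\ne\mathrm{id}$ are the same permutation $T$, and that $T_{\mathrm{id}}=TF$. The tuple $g(0^{(0)},\bar p^*)\in R$ then takes the value $T((0,1))$ in coordinate $\mathrm{id}$, and the different value $T((0,0))$ in all other coordinates. This contradicts Lemma 3.4. ∎

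We can now collect the lower bounds.

**Theorem 4.5.** *For every $s\ge7$, the algebra $\mathbf A_s$ is an idempotent Mal'tsev algebra with $N=s+6$ elements that generates a residually finite variety. It satisfies*
$$\operatorname{tab}(\mathbf A_s)\ge2^{s!/(2s^3)},\qquad \operatorname{res}(\mathbf A_s)\ge2^{s!/2},\qquad \ell(\mathbf A_s)\ge\frac{s!}{2\log N},\qquad \deg(\mathbf A_s)\ge s!.$$

*Proof.* The first sentence was established in Section 3.3, and the last inequality is Lemma 4.1.

Suppose that $\mathcal F$ generates $\mathcal V_s$ and has a basis in which all sorts and relations have fewer than $2^{s!/(2s^3)}$ elements. A nonempty relation $\mathbf E\le\mathbf C_1\times\dots\times\mathbf C_r$ of the basis is itself a small algebra, and its projections are homomorphisms. By Lemma 4.4, the coordinatewise action of $g^{\mathbf C_1},\dots,g^{\mathbf C_r}$ on $E$ coincides with $g^{\mathbf E}$. In particular, it preserves $E$.

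The operations $g^{\mathbf C}$, $\mathbf C\in\mathcal F$, thus preserve the basis, so they are induced by a single term. This term satisfies (4.1) in $\mathcal F$, and therefore in $\mathbf A_s\in\operatorname{HSP}(\mathcal F)$. This contradicts Lemma 4.4 and proves the bound on $\operatorname{tab}$.

For the bound on $\operatorname{res}$, let $w(b)$ be the sum of $b(\sigma)$ over all odd permutations $\sigma$. Let $\theta$ be the equivalence relation on $R$ whose only nontrivial classes are
$$W_j=\{b^{(0)}\mid b\in V_0,\ w(b)=j\},\qquad j\in\mathbb Z_2 .$$
Suppose that one argument of a basic operation lies in $R_0$, and that we add some $b\in V_0$ to it. Then either the result stays the same, or it lies in $R_0$ and changes by $b$. Hence $\theta$ is a congruence of the algebra $\mathbf R$.

Let $\theta'\ge\theta$ be maximal among the congruences that do not merge $W_0$ and $W_1$. Then $\mathbf S=\mathbf R/\theta'$ is subdirectly irreducible. Every coset $\{\sigma,\tau\}$ of $H_1$ contains exactly one odd permutation, so $f_{0,e_\sigma+e_\tau}(\cdot,\bar p^*)$ sends $0^{(0)}\in W_0$ into $W_1$. Thus all $s!/2$ cosets of $H_1$ are split with respect to the image of $\bar p^*$ in $\mathbf S$. Lemma 4.2 gives $\log|S|\ge s!/2$. The bound on $\ell$ follows from (2.1). ∎

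## 5. Matching upper bounds

In this section, $\mathbf A$ is any finite algebra with $N\ge2$ elements. The factorial enters both upper bounds through the following count.

**Lemma 5.1.** *Let $\mathbf B\le\mathbf A^n$ lie over $\mathbf Q$, and choose $t_q\in B$ with $\pi(t_q)=q$ for each $q\in Q$. Write $\bar t(i)=(t_q(i))_{q\in Q}$. For each fixed $q\in Q$, there are at most $2\cdot N!$ distinct pairs $(\bar t(i),a)$ with $i\in[n]$ and $a\in\pi_i^{-1}(q)$.*

*Proof.* Put $j=N-|Q|$. The entries of $\bar t(i)$ are pairwise distinct, so there are at most $N!/j!$ possibilities for this tuple. The element $a$ is either $t_q(i)$ or one of the $j$ elements that do not occur in the tuple. Finally, $(j+1)/j!\le2$. ∎

**Theorem 5.2.** *If $\mathbf A$ has a $k$-edge term and generates a residually finite variety, then $\deg(\mathbf A)\le\max(k-1,\,2\cdot N!)$.*

*Proof.* Put $D=\max(k-1,2\cdot N!)\ge4$. Let $f$ be an $m$-ary operation preserving all invariant relations of arity at most $D$. It suffices to show that $f$ preserves every critical relation $\mathbf B\le\mathbf A^n$ with $n>D$. Take $\mathbf Q$, $\delta_i$, $\nu_i$ from Theorem 3.3, and choose $t_q$ as in Lemma 5.1.

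The operation $f$ preserves $B_i$, $\delta_i$, $\nu_i$, and the invariant relation
$$\{(x,y,z,w)\in B_i^4\mid x\mathrel{\nu_i}y\mathrel{\nu_i}z,\ \ w\mathrel{\delta_i}d(x,y,z)\}.$$
It therefore induces an operation on $\mathbf B_i/\delta_i$ that satisfies (3.1) for the abelian congruence $\nu_i/\delta_i$.

Let $b_1,\dots,b_m\in B$ and put $o_j=t_{\pi(b_j)}$. Consider the tuples
$$u_0=f(\bar o),\qquad u_j=f(\bar o[j\leftarrow b_j])\quad(j\in[m]).$$
By Lemma 5.1, computing any one of them evaluates $f$ at no more than $2\cdot N!$ distinct points of $A^m$. On those points $f$ agrees with a term operation, so $u_0,\dots,u_m\in B$.

Define $w_0=u_0$ and $w_j=d(u_j,u_0,w_{j-1})$. Then $w_m\in B$. By (3.1), the tuples $w_m$ and $f(b_1,\dots,b_m)$ are $\delta_i$-related in each coordinate $i$. Hence $f(b_1,\dots,b_m)\in B$. ∎

The bound on $\ell$ does not require an edge term.

**Theorem 5.3.** *If $\mathbf A$ generates a residually finite, congruence modular variety, then $\ell(\mathbf A)\le2N^2\cdot N!$.*

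*Proof.* Let $\mathbf S$ be a subdirectly irreducible member of the variety. Since it is finite, we can write $\mathbf S\cong\mathbf B/\theta$ with $\mathbf B\le\mathbf A^n$ and $n$ minimal. We may assume $n\ge2$. Let $\theta^*$ be the unique cover of $\theta$, and let $\nu$ be the largest congruence with $[\nu,\theta^*]\le\theta$. By Theorem 3.1, $\gamma:=[\nu,\nu]\le\theta$.

*Step 1: passing to abelian congruences.* Let $\eta_i$ be the kernel of the $i$th projection of $\mathbf B$, and let $\eta_i'=\bigwedge_{j\ne i}\eta_j$. By the minimality of $n$, we have $\eta_i'\not\le\theta$, so $\theta^*\le\theta\vee\eta_i'$. Since $\eta_i\wedge\eta_i'=0$,
$$[\eta_i,\theta^*]\le[\eta_i,\theta]\vee[\eta_i,\eta_i']\le\theta .$$
Thus $\eta_i\le\nu$ for all $i$, and $\mathbf B$ lies over $\mathbf Q=\mathbf B/\nu$. Minimality also excludes $\nu=\theta$, so $\theta^*\le\nu$.

For $\alpha\le\nu$, identity (C1) gives $\gamma\wedge\alpha=[\alpha,\nu]$. Hence $\gamma\wedge(\alpha\vee\beta)=(\gamma\wedge\alpha)\vee(\gamma\wedge\beta)$ for all $\alpha,\beta\le\nu$. Three elements of a modular lattice that satisfy this equation generate a distributive sublattice. So $(\alpha\vee\gamma)\wedge(\beta\vee\gamma)=(\alpha\wedge\beta)\vee\gamma$, and by induction $\bigwedge_i(\eta_i\vee\gamma)=\gamma$. We obtain an embedding
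$$\mathbf B/\gamma\ \hookrightarrow\ \prod_{i=1}^n\mathbf B_i/[\nu_i,\nu_i].\tag{5.1}$$

*Step 2: characters.* Choose $(c,c')\in\theta^*\setminus\theta$, put $q_0=\pi(c)=\pi(c')$, and fix elements $t_q$ as in Lemma 5.1.

Consider an algebra $\mathbf C$ of the variety with a homomorphism onto $\mathbf Q$, with kernel $\kappa$, and with a chosen zero in the fibre over $q_0$. Modulo $[\kappa,\kappa]$, this fibre is an abelian group. A *character* of $\mathbf C$ is a homomorphism from that group to $\mathbb Q/\mathbb Z$, regarded as a function on the fibre. If $\mathbf C$ is finite, its characters form a group of size at most $|C|$. A character restricts to a character of any subalgebra that contains the zero and maps onto $\mathbf Q$.

We use $t_{q_0}$ as the zero for $\mathbf B$, and $t_{q_0}(i)$ as the zero for $\mathbf B_i$. As $\nu/\theta$ is abelian, $\mathbf B$ has a character $\chi$ that is constant on $\theta$-classes and satisfies $\chi(c)\ne\chi(c')$. Characters of finite abelian groups extend from subgroups. By (5.1), there are therefore characters $\chi_i$ of $\mathbf B_i$ with
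$$\chi(b)=\sum_{i}\chi_i(b(i))\qquad\text{for all }b\in\pi^{-1}(q_0).$$

*Step 3: merging coordinates.* List the elements of $B$ as $\bar b=(b_1,\dots,b_m)$ and put $o_j=t_{\pi(b_j)}$. Define the *kind* of a pair $(i,j)\in[n]\times[m]$ to be
$$\bigl(\pi(b_j),\ \bar t(i),\ b_j(i)\bigr).$$
By Lemma 5.1, there are at most $2N\cdot N!$ kinds.

For a kind $\lambda=(q,\bar t,a_\lambda)$, let $\mathbf C_\lambda\le\mathbf A$ be generated by $a_\lambda$ and the entries of $\bar t$. If $(i,j)$ has kind $\lambda$, then $\mathbf C_\lambda\le\mathbf B_i$. The restriction of $\pi_i$ to $\mathbf C_\lambda$, the zero $t_{q_0}(i)$, and the point $\bar o_\lambda:=\bar o(i)\in A^m$ all depend only on $\lambda$.

For $j\in[m]$, let $\psi_{j,\lambda}$ be the sum of the restrictions $\chi_i|_{C_\lambda}$ over all $i$ such that $(i,j)$ has kind $\lambda$. This is a character of $\mathbf C_\lambda$. For each nonzero character $\psi$ of $\mathbf C_\lambda$, obtain $\bar a_{\lambda,\psi}$ from $\bar o_\lambda$ by writing $a_\lambda$ in all positions $j$ with $\psi_{j,\lambda}=\psi$. These positions satisfy $\pi(b_j)=q$, so the two points have the same image in $Q^m$.

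Let $P\subseteq A^m$ consist of all points $\bar o_\lambda$ and $\bar a_{\lambda,\psi}$. Each kind contributes at most $N$ points, so $|P|\le2N^2\cdot N!$.

Let $u$ be an $m$-ary term with $\pi(u(\bar b))=q_0$. We apply (3.1) in the algebras $\mathbf B_i/[\nu_i,\nu_i]$, group the summands by kind, and apply (3.1) again in the corresponding quotients of the $\mathbf C_\lambda$:
$$\begin{aligned}
\chi(u(\bar b))-\chi(u(\bar o))
&=\sum_{i,j}\Bigl(\chi_i\bigl(u(\bar o(i)[j\leftarrow b_j(i)])\bigr)-\chi_i\bigl(u(\bar o(i))\bigr)\Bigr)\\
&=\sum_\lambda\ \sum_{\psi\ne0}\ \sum_{j:\,\psi_{j,\lambda}=\psi}\Bigl(\psi\bigl(u(\bar o_\lambda[j\leftarrow a_\lambda])\bigr)-\psi\bigl(u(\bar o_\lambda)\bigr)\Bigr)\\
&=\sum_\lambda\ \sum_{\psi\ne0}\Bigl(\psi\bigl(u(\bar a_{\lambda,\psi})\bigr)-\psi\bigl(u(\bar o_\lambda)\bigr)\Bigr).
\end{aligned}\tag{5.2}$$

*Step 4: conclusion.* Suppose that terms $u,v$ agree on $P$. Then $u(\bar o)=v(\bar o)$, and hence $\pi(u(\bar b))=\pi(v(\bar b))$. If this element is $q_0$, then (5.2) gives $\chi(u(\bar b))=\chi(v(\bar b))$.

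The pairs $(u(\bar b),v(\bar b))$ obtained in this way form a reflexive, symmetric, invariant relation $T$ on $B$. The transitive closure $\alpha$ of $T\cup\theta$ is a congruence below $\nu$, and $\chi$ is constant on the $\alpha$-classes in $\pi^{-1}(q_0)$. Thus $(c,c')\notin\alpha$, which forces $\alpha=\theta$.

Therefore $u|_P\mapsto u(\bar b)/\theta$ is a well-defined homomorphism from a subalgebra of $\mathbf A^P$ onto $\mathbf B/\theta\cong\mathbf S$. ∎

Lemma 4.1, Theorems 4.5, 5.2 and 5.3, and the inequalities (2.1) give the table in the introduction. In particular:

**Corollary 5.4.** *Let $N\ge13$. Over all $N$-element Mal'tsev algebras generating residually finite varieties, the maximum of each of $\deg$, $\ell$, $\log\operatorname{res}$ and $\log\operatorname{tab}$ lies between $N!/N^{10}$ and $N^3\cdot N!$.*

For $\ell$ and $\operatorname{res}$, the same holds over all $N$-element algebras generating residually finite, congruence modular varieties. The optimal residual bound for these varieties is thus $2^{N^{(1+o(1))N}}$.

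## 6. The subpower membership problem

An instance of $\operatorname{SMP}(\mathbf A)$ asks whether a given tuple belongs to the subpower generated by other given tuples. In [7, Section 5], a negative answer is certified by a pp-formula that holds for the generators and fails for the target. Our examples show that such certificates can be very large when the algebra is allowed to vary and the relations are written out as tables.

**Corollary 6.1.** *Let $s\ge7$ and $n=s!$. There is a negative instance of $\operatorname{SMP}(\mathbf A_s)$, with $s+3$ generators of length $n$, such that every certifying pp-formula over sorts from $\mathcal V_s$ and their invariant relations uses a sort or a relation with at least $2^{n/(2\log^3n)}$ elements.*

*Proof.* Take the entries of $\bar p^*$ as generators and $e_{\mathrm{id}}^{(0)}\notin R$ as the target. For $s\ge7$, the algebra $\mathbf A_s$ is small. The large class of a frame of type $\rho$ is $G\setminus\{\rho\}$, so $g^{\mathbf A_s}$ is the operation $g_0$ from Lemma 4.1.

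If all sorts and relations of a formula are small, then the operations $g^{\mathbf C}$ preserve its atoms, as in the proof of Theorem 4.5. If the formula holds for the generators, it therefore also holds for $g_0(0^{(0)},\bar p^*)=e_{\mathrm{id}}^{(0)}$. The bound follows since $s\le\log n$. ∎

The description of the algebra does not account for this size. The clone of $\mathbf A_s$ is generated by six operations: $\operatorname{sw}$, $\operatorname{mal}$, and for $i=1,2$ the operations $f_{i,b}$ and $h_{i,z}$, where $b$ is the indicator of $H_i$ and $z=e_{\mathrm{id}}+e_\rho$ for a generator $\rho$ of $H_i$. Indeed, permuting variables and composing gives all $f_{i,b}$ and $h_{i,z}$ with $i=1,2$. The operations $f_{0,b}$ then arise from (3.2) and (3.3), because $V_1^\perp+V_2^\perp=V_0$. The six tables have $O(N^{s+5})=n^{1+o(1)}$ entries.

Corollary 6.1 restricts this form of certificate and is not a hardness result. For each fixed $s$, the problem is in P by [6].

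## 7. Discussion

We close by examining which features of the examples are needed.

### 7.1. Operations of bounded arity

The operations of $\mathbf A_s$ have arity up to $s+5$. Doubly exponential subdirectly irreducible algebras already occur when the operation tables have total size polynomial in $N$.

**Example 7.1.** For every $s\ge7$, there is a Mal'tsev algebra with $3s+2$ elements and $s^2+2$ operations of arity at most four that generates a residually finite variety and has $\operatorname{res}\ge2^{s!}$.

*Proof.* Take the domain $[s]\cup L_0\cup\dots\cup L_s$, with $\nu$, $\operatorname{sw}$ and $\operatorname{mal}$ defined as before. For $i,a\in[s]$, add an operation $r_{i,a}(x,u,v,y)$. It equals $x+(u-v)$ if $x\in L_i$, $u,v\in L_{i-1}$ and $y=a$, and it equals $x$ otherwise. Lemma 3.2 applies.

The relation $\{\hat1,\dots,\hat s\}\cup L_0^G\cup\dots\cup L_s^G$ is invariant. As in the proof of Theorem 4.5, identifying tuples of $L_s^G$ that have equal sum gives a congruence. Extend it to a congruence that is maximal among those keeping the two sums apart. The quotient is subdirectly irreducible.

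For $\sigma\in G$, compose the polynomials $x\mapsto r_{i,\sigma(i)}(0^{(i)},x,0^{(i-1)},\hat i)$ for $i=1,\dots,s$. The composite sends $b^{(0)}$ to $(b(\sigma)e_\sigma)^{(s)}$, which has sum $b(\sigma)$. Hence the $2^{s!}$ tuples of $L_0^G$ remain distinct in the quotient. ∎

### 7.2. The number of generators

Suppose that, in Theorem 5.2, every subalgebra of $\mathbf A$ is generated by at most $e$ elements. Then so is $\mathbf Q$, and all $t_q$ can be chosen in an $e$-generated subalgebra of $\mathbf B$. The count in Lemma 5.1 is then at most $N^{e+1}$, which gives
$$\deg(\mathbf A)\le\max(k-1,\,4,\,N^{e+1}).$$
For quasigroups we have $e\le1+\log N$. So factorial arity cannot occur for quasigroups in residually finite varieties.

### 7.3. The exact arity

Residual finiteness cannot be dropped from Theorem 5.2. A four-element set carries infinitely many Mal'tsev clones [11], and only finitely many of them have a basis of any given arity.

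Under residual finiteness, our two bounds on the arity differ by a factor of less than $2N^2$. In $\mathbf A_s^-$, two elements carry the linear structure and the remaining $N-2$ are permuted freely. This suggests that the lower bound may be the true value.

**Question 7.2.** For sufficiently large $N$, does every $N$-element Mal'tsev algebra generating a residually finite variety have a relational basis of arity $(N-2)!$?
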